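# Sharp Coherence Exponents Between Hadamard Matrices and Daubechies Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

Antun proved that the coherence between Walsh functions and Daubechies wavelets is at most $K/N$ once the first $N$ rows or columns are removed. Adcock, Antun and Hansen later obtained a blockwise estimate for wavelets with $\nu\geq3$ vanishing moments. In both results the constant depends on the wavelet in an unspecified way.

We prove that $K\leq C\nu^\eta$, where $C$ is absolute and $\eta=0.403\ldots$ is the $L^1$ growth exponent of the Thue–Morse polynomials. This holds for every $\nu\geq2$ and every real spectral factor. It covers the periodic basis, and the boundary-corrected basis when its boundary functions are suitably orthonormalized. Over all spectral factors the exponent $\eta$ is optimal. For the minimum-phase wavelets we show that $K\geq c\nu^{\eta/3}$ for infinitely many $\nu$.

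We also extend the blockwise estimate to $\nu=2$, where numerical evidence had suggested that it fails. For each fixed $\nu\geq2$ we prove a matching lower bound in every block whose wavelet level $j$ satisfies $2^j\geq16\nu$.

## Preface

### Overview

Chapter 1 describes the problem and the earlier estimates. Chapters 2 and 3 contain the lemmas on wavelets and Walsh functions. The main estimate is Theorem 4.3, and its sharpness is the subject of Theorems 4.4 and 4.7.

We write $e(x)=\exp(2\pi\mathrm ix)$ and $\widehat f(\xi)=\int f(x)e(-x\xi)\,dx$. Constants implied by $\lesssim$ and $O(\cdot)$ are absolute unless we say otherwise.

# Chapter 1. Introduction

## 1.1 Motivation

Binary measurements are modelled by the Walsh functions $w_0,w_1,\dots$, which we take in Paley order. Let $\rho_1,\rho_2,\dots$ be a Daubechies basis of $L^2([0,1])$ with $\nu\geq2$ vanishing moments, ordered by level. Let $\mathbf U=[\langle\rho_i,w_{n-1}\rangle]_{n,i\geq1}$. In multilevel compressive sensing [2], the size of the entries of $\mathbf U$ determines how many samples the recovery guarantees require.

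Write $\mu(\mathbf A)$ for the supremum of the squared moduli of the entries of $\mathbf A$. Let $\mathbf P_N^\perp$ remove the first $N$ coordinates. We study the *coherence constant*

$$K(\mathbf U)=\sup_{N\geq1}N\max\{\mu(\mathbf P_N^\perp\mathbf U),\,\mu(\mathbf U\mathbf P_N^\perp)\}$$

and the *local coherences*

$$\mu_{p,j}=\max\{|\langle\rho,w_n\rangle|^2:\ 2^p\leq n<2^{p+1},\ \rho\text{ a basis function of level }j\}.$$

The sequency order only permutes the Walsh functions within each dyadic block [4, Lemma 4.6]. Our results therefore apply to that order too.

## 1.2 Earlier estimates

The main theorem of Antun's thesis [4, Thm. 6.3] says that $K(\mathbf U)<\infty$ for the boundary-corrected basis. The strongest later estimate known to us is due to Adcock, Antun and Hansen [1, Thm. 6.7]:

$$\mu_{p,j}\leq C_\nu\,2^{-p-|p-j|},\qquad \nu\geq3.\tag{1.1}$$

It underlies the recovery guarantees of [1] and [15]. For the Haar wavelet, which we exclude, the coherences are known exactly [4, 13].

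Three questions remain.

1. Does (1.1) hold for $\nu=2$? Numerical tables in [1, Sec. 6.5] suggest that it does not.
2. Is (1.1) sharp? The evidence in [1] is numerical. Thesing and Hansen [15, Remark 3.3] leave open whether particular orders give faster decay.
3. How do the constants depend on $\nu$? The experiments in [4, 15] show no visible effect of the order. On the other hand, Cauchy–Schwarz on the support of a wavelet loses a factor $\nu$.

## 1.3 A new estimate

Define

$$\eta=\lim_{s\to\infty}\frac1s\log_2\int_0^1\prod_{t=0}^{s-1}|1-e(2^t\xi)|\,d\xi .\tag{1.2}$$

These integrals were studied by Fouvry and Mauduit [10]. By [3, (10)–(11)], $0.66130<2^{\eta-1}<0.66135$, so $0.403<\eta<0.404$.

For every periodic Daubechies basis with $\nu\geq2$ we prove

$$\mu_{p,j}\leq C\nu^\eta\,2^{-p-|p-j|},\qquad K(\mathbf U)\leq C\nu^\eta .$$

For the boundary-corrected basis, the first bound holds with $\nu^4$ in place of $\nu^\eta$. The second holds as stated after an orthogonal change of the boundary functions, and with $\nu$ in place of $\nu^\eta$ without such a change.

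For each fixed wavelet, the decay in $p$ and $j$ is exact when $2^j\geq16\nu$. For the periodic and the suitably orthonormalized boundary bases, the largest $K(\mathbf U)$ among the Daubechies wavelets of order $\nu$ is $\nu^{\eta+o(1)}$.

# Chapter 2. Wavelets

## 2.1 Daubechies filters

We recall the construction in [8, Ch. 6]. Put

$$P(y)=\sum_{k=0}^{\nu-1}\binom{\nu-1+k}{k}y^k,\qquad \mathcal M(u)=(1-y)^\nu P(y),\quad u=1-2y.$$

Then

$$\mathcal M(u)+\mathcal M(-u)=1,\qquad \mathcal M'(u)=\gamma_\nu(1-u^2)^{\nu-1},\qquad 0<\gamma_\nu\lesssim\sqrt\nu.\tag{2.1}$$

In particular $P(1/2)=2^{\nu-1}$. Since $P$ has positive coefficients,

$$|P(y)|\leq|4y|^{\nu-1}\quad(|y|\geq\tfrac12),\qquad |1-\mathcal M(u)|\leq|y|\,|4y(1-y)|^{\nu-1}\quad(|y|\leq\tfrac12).\tag{2.2}$$

Let $Q$ be any real polynomial of degree $\nu-1$ with $Q(1)=1$ and $|Q(e(-\xi))|^2=P(\sin^2\pi\xi)$. Such a $Q$ is called a *spectral factor*. The filter, scaling function and wavelet are given by

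$$m_0(\xi)=\Big(\frac{1+e(-\xi)}2\Big)^\nu Q(e(-\xi)),\qquad \widehat\phi(\xi)=\prod_{i\geq1}m_0(2^{-i}\xi),$$

$$\widehat\psi(\xi)=e\big(-(2\nu-1)\xi/2\big)\,m_0\big((1-\xi)/2\big)\,\widehat\phi(\xi/2).$$

We call every such $\psi$ a *Daubechies wavelet of order $\nu$*. This includes the symlets. The *minimum-phase* wavelet is the one for which $Q$ has no zeros in the unit disc.

Both $\phi$ and $\psi$ are continuous, are supported in $[0,2\nu-1]$, and have orthonormal integer translates. We write $M(\xi)=|m_0(\xi)|^2=\mathcal M(\cos2\pi\xi)$ and $f_{j,k}=2^{j/2}f(2^j\cdot-k)$.

## 2.2 Wavelet regularity

The next two lemmas belong to the classical regularity theory; see [12] and [8, Ch. 7]. We prove the forms we need.

**Lemma 2.1.** *For $\nu\geq2$, the functions $\phi$ and $\psi$ are absolutely continuous.*

*Proof.* It suffices to treat $\phi$. For $\nu\geq3$ the minimum-phase scaling function is $C^1$ [8, Ch. 7]. Since $|\widehat\phi|$ does not depend on $Q$, every $\phi$ of that order lies in $H^1$.

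For $\nu=2$ the two choices are mirror images. Take the one whose first two refinement coefficients are $(1+\sqrt3)/4$ and $(3+\sqrt3)/4$, and let $g=\phi|_{[0,1]}$. The translates of $\phi$ reproduce affine functions, so $\phi(x+1)+2g(x)$ and $\phi(x+2)-g(x)$ are affine on $[0,1]$. The refinement equation becomes

$$g\Big(\frac x2\Big)=\frac{1+\sqrt3}4g(x),\qquad g\Big(\frac{x+1}2\Big)=\frac{1-\sqrt3}4g(x)+\text{an affine function}.$$

Let $g_q$ be the piecewise linear interpolant of $g$ on $2^{-q}\mathbb Z$. The affine term cancels in differences, and therefore

$$\|g_{q+2}'-g_{q+1}'\|_1=\tfrac{\sqrt3}2\|g_{q+1}'-g_q'\|_1 .$$

Thus $g_q'$ converges in $L^1$, while $g_q\to g$ uniformly. □

**Lemma 2.2.** *Both $|\widehat\phi(\xi)|^2$ and $|\widehat\psi(\xi)|^2$ are at most $\min\{1,(2^{10}/|\xi|)^{\nu/3}\}$.*

*Proof.* The bound by $1$ follows from $M\leq1$. On $[0,1]$ we have $P(y)\leq\max(2,4y)^\nu$. Doubling $\xi$ replaces $y=\sin^2\pi\xi$ by $4y(1-y)$, and

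$$\max(2,4y)\max(2,16y(1-y))\leq256/27<10.$$

For $|\xi|\geq1$ choose $n$ with $2|\xi|\leq4^n<8|\xi|$. Then $\prod_{i=1}^{2n}|\cos(\pi2^{-i}\xi)|\leq(2|\xi|)^{-1}$. Pairing the first $2n$ factors of $\widehat\phi$ gives

$$|\widehat\phi(\xi)|^2\leq\big((2|\xi|)^{-2}10^n\big)^\nu\leq(8|\xi|^{-1/3})^\nu .$$

Finally, $|\widehat\psi(\xi)|\leq|\widehat\phi(\xi/2)|$. □

## 2.3 The phase

Write $m_0=R\,e(\theta)$, where $R(\xi)=\cos^\nu(\pi\xi)\sqrt{P(\sin^2\pi\xi)}$ and $\theta$ is real and smooth with $\theta(0)=0$. The product formulas give $\widehat\phi=R_\phi e(\Theta_\phi)$ and $\widehat\psi=R_\psi e(\Theta_\psi)$, with real amplitudes and

$$\Theta_\phi''(\xi)=\sum_{i\geq1}4^{-i}\theta''(2^{-i}\xi),\qquad \Theta_\psi''(\xi)=\tfrac14\theta''\Big(\frac{1-\xi}2\Big)+\sum_{i\geq2}4^{-i}\theta''(2^{-i}\xi).\tag{2.3}$$

Let $y_1,\dots,y_{\nu-1}$ be the zeros of $P$, and put $u_k=1-2y_k$. The zeros $z_k$ of $Q$ can be labelled so that $z_k+z_k^{-1}=2u_k$.

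The Eneström–Kakeya theorem gives $|y_k|\leq1/2$. Then (2.2) gives $|1-u_k^2|^{\nu-1}\geq2$. Hence

$$u_k\in\Omega:=\{u:|u-1|\leq1,\ |1-u^2|\geq1\},\qquad |u_k|\gtrsim\nu^{-1/2}.\tag{2.4}$$

This localization of the zeros is due to Shen and Strang [14].

**Lemma 2.3.** *Let $d(\xi)=\operatorname{dist}(\xi,\frac12\mathbb Z)$. For every spectral factor and $f\in\{\phi,\psi\}$,*

$$|R_f|\leq1,\qquad |R_f'|\lesssim\sqrt\nu,\qquad |\Theta_f''(\xi)|\lesssim\nu\log\frac4{d(\xi)+\nu^{-1/2}}.$$

*Proof.* By (2.1), $M'(\xi)=-2\pi\gamma_\nu\sin^{2\nu-1}(2\pi\xi)$, so $\|M''\|_\infty\lesssim\nu$. Taylor's formula and $M\geq0$ give Glaeser's inequality $(M')^2\leq2M\|M''\|_\infty$. Since $M=R^2$, we obtain $|R'|\lesssim\sqrt\nu$. Together with $|R|\leq1$ and the product rule, this proves the amplitude bounds.

If $u\in\Omega$ and $|u|\leq1$, then $2\operatorname{Re}u^2\leq|u|^4\leq|u|^2$, so $|\operatorname{Im}u|\geq|u|/2$. The compact set $\Omega\cap\{|u|\geq1\}$ is disjoint from $[-1,1]$. Hence

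$$|t-u|\gtrsim|t|+|u|\qquad(t\in[-1,1],\ u\in\Omega).$$

Let $z=e(-\xi)$ and $t=\cos2\pi\xi$. We have $|z_k|^{\pm1}\leq5$ and $|z-z_k||z-z_k^{-1}|=2|t-u_k|$. Differentiating $\log(z-z_k)$ twice in $\xi$ therefore gives

$$|\theta''(\xi)|\lesssim\sum_k|z-z_k|^{-2}\lesssim\sum_k(|t|+|u_k|)^{-2}.$$

By (2.1), $\mathcal M(0)=1/2$ and $|\mathcal M(u)|\leq1/2+\gamma_\nu|u|\exp(\nu|u|^2)$. Jensen's formula shows that at most $O(1+\nu r^2)$ of the $u_k$ lie in $|u|\leq r$. Summing over dyadic annuli and using (2.4), we get

$$|\theta''(\xi)|\lesssim\nu\log\frac4{|\cos2\pi\xi|+\nu^{-1/2}}.$$

Insert this in (2.3), and use $|\cos(2\pi2^{-i}\xi)|\geq2^{-i}d(\xi)$ for $i\geq1$. □

## 2.4 Bases on the interval

Fix $j_0$ with $2^{j_0}\geq2\nu$. Each level $j\geq j_0$ contains $2^j$ wavelets, and level $j_0$ also contains $2^{j_0}$ scaling functions. The *periodic basis* consists of the periodizations of $\phi_{j_0,k}$ and $\psi_{j,k}$.

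The *boundary basis* of Cohen, Daubechies and Vial [7] keeps the *interior* functions, those with $1\leq k\leq2^j-2\nu$. At the left endpoint it adds functions $2^{j/2}f(2^jx)$. Here $f$ runs through an orthonormal basis of a $\nu$-dimensional *boundary space* in $L^2(0,\infty)$. There is one such space for scaling functions and one for wavelets, and neither depends on $j$.

We use three properties of the construction. Every $f$ in a boundary space is

- supported in $[0,2\nu-1]$;
- a finite linear combination of the restrictions of $\phi(2\cdot-k)$ to $(0,\infty)$;
- a polynomial of degree less than $\nu$ on $[0,1/2]$.

The right endpoint is the mirror image of the same construction for the reversed filter.

In [7] the orthonormal bases of the four boundary spaces are chosen to have staggered supports. Any other choice gives the same multiresolution spaces and the same vanishing moments.

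# Chapter 3. Hadamard transform

## 3.1 Walsh functions and Walsh sequences

If $n=\sum_{i\geq1}n_i2^{i-1}$ and $x=\sum_{i\geq1}x_i2^{-i}$ are binary expansions, then $w_n(x)=(-1)^{\sum n_ix_i}$. We extend $w_n$ periodically. Note that $w_n(1-x)=\pm w_n(x)$ almost everywhere.

A *Walsh sequence* $\epsilon$ on $\mathbb Z$ is a finite product of sequences $l\mapsto(-1)^{\lfloor l/2^i\rfloor}$, $i\geq0$. If $H$ is a power of two and $0\leq l<H$, then $\epsilon(l+Hm)=\epsilon(l)\epsilon(Hm)$.

Put $W(x)=w_n(2^{-j}x)$. Separating the digits gives a Walsh sequence $\epsilon$ with

$$W(l+x)=\epsilon(l)\,w_{\lfloor n/2^j\rfloor}(x)\qquad(l\in\mathbb Z,\ 0\leq x<1).\tag{3.1}$$

Define $q=q(n,j)$ to be $0$ if $n<2^{j+1}$, and otherwise by $2^{j+q}\leq n<2^{j+q+1}$. When $q\geq1$, the primitive $\int_0^xW$ vanishes on $2^{-q}\mathbb Z$ and is bounded by $2^{-q}$. Integration by parts gives the classical estimate (cf. [9])

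$$\Big|\int_IfW\Big|\leq2^{-q}\|f'\|_{L^1(I)}\tag{3.2}$$

for absolutely continuous $f$ and intervals $I$ with endpoints in $2^{-q}\mathbb Z$.

If $J\subset[0,1)$ is a dyadic interval of length $2^{-s}$, then $1_J$ is an average of functions $\pm w_m$ with $m<2^s$. Consequently, for $\rho$ of level $j$,

$$\Big|\int_J\rho\,w_n\Big|^2\leq\mu_{p,j}\qquad(2^p\leq n<2^{p+1},\ |J|\geq2^{-p}).\tag{3.3}$$

Let $L$ be a power of two. For a function $\omega$ on $\{0,\dots,L-1\}$, let $\|\omega\|_{\mathcal A}$ be the sum of the moduli of its coefficients in the $L$ Walsh sequences on this set. This norm is submultiplicative. For Lipschitz $g$ on $[0,1]$, Bernstein's argument gives

$$\|g(\cdot/L)\|_{\mathcal A}\lesssim\|g\|_\infty+\|g'\|_\infty.\tag{3.4}$$

Indeed, $2^t$ Walsh sequences are determined by the leading $t+1$ digits but not by the leading $t$ digits. Their coefficients have $\ell^2$ norm at most $2^{-t}\|g'\|_\infty$. Apply Cauchy–Schwarz and sum over $t$.

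## 3.2 The Thue–Morse exponent

For a Walsh sequence $\epsilon$ and $H=2^r$ there are signs $\sigma_t$ with

$$T(\xi):=\sum_{l=0}^{H-1}\epsilon(l)e(l\xi)=\prod_{t=0}^{r-1}\big(1+\sigma_te(2^t\xi)\big).\tag{3.5}$$

The Thue–Morse sequence has all $\sigma_t=-1$. Bourgain [6, Lemmas 3 and 6] bounded sums of such products for arbitrary signs, with exponent $\frac14\log_2(2+\sqrt2)\approx0.443$. We need the exact exponent. We use the transfer operator of [10, 3], together with a comparison which shows that the Thue–Morse signs are extremal.

**Lemma 3.1.** *For all signs $\sigma_t$, all $s\geq0$ and all real $u$,*

$$2^{-s}\sum_{i=0}^{2^s-1}\prod_{t=0}^{s-1}\Big|1+\sigma_te\Big(2^t\frac{i+u}{2^s}\Big)\Big|\leq2\cdot2^{\eta s}.$$

*If all $\sigma_t=-1$, the left side is at least $\frac12 2^{\eta s}$.*

*Proof.* By periodicity let $u\in[0,1]$. Write $a=u/2$, $b=(u+1)/2$, $\mathsf s=\sin(\pi u/2)$ and $\mathsf c=\cos(\pi u/2)$. Define the positive operators

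$$\mathcal L_-f(u)=\mathsf sf(a)+\mathsf cf(b),\qquad \mathcal L_+f(u)=\mathsf cf(a)+\mathsf sf(b).$$

The left side in the lemma equals $\mathcal L_{\sigma_{s-1}}\cdots\mathcal L_{\sigma_0}1(u)$.

Let $\mathcal C$ be the set of positive, concave $f\in C^2[0,1]$ with $f(1-u)=f(u)$ and $f'(0)\leq\frac\pi2f(0)$. Such an $f$ satisfies $|f'|\leq\frac\pi2\min f$ and $\max f\leq2\min f$. For $f\in\mathcal C$ the function $g=\mathcal L_-f$ is positive and symmetric, and

$$g''=-\frac{\pi^2}4g+\frac\pi2\big(\mathsf cf'(a)-\mathsf sf'(b)\big)+\frac14\big(\mathsf sf''(a)+\mathsf cf''(b)\big)\leq0,$$

because the middle term is at most $\frac{\pi^2}4(\mathsf c+\mathsf s)\min f\leq\frac{\pi^2}4g$. Also

$$g'(0)=\tfrac\pi2f(0)\leq\tfrac\pi2f(1/2)=\tfrac\pi2g(0).$$

Thus $g\in\mathcal C$, and $f_s:=\mathcal L_-^s1\in\mathcal C$ for all $s$.

For $f\in\mathcal C$ we have

$$\mathcal L_-f-\mathcal L_+f=(\mathsf c-\mathsf s)(f(b)-f(a))\geq0,$$

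since both factors are nonnegative for $u\leq1/2$ and nonpositive for $u\geq1/2$. By induction, $\mathcal L_{\sigma_{s-1}}\cdots\mathcal L_{\sigma_0}1\leq f_s$.

By positivity, $\max f_s$ is submultiplicative and $\min f_s$ is supermultiplicative in $s$. Their ratio is at most $2$, and $\int_0^1f_s$ is the integral in (1.2). Fekete's lemma gives $\min f_s\leq2^{\eta s}\leq\max f_s$. Both claims follow. □

**Lemma 3.2.** *For $T$ as in (3.5), put $T_i^*=\sup_{|H\xi-i|\leq1}(|T(\xi)|+|T'(\xi)|/H)$. If $0\leq s\leq r$ and $I$ consists of $2^s$ consecutive integers, then*

$$\sum_{i\in I}T_i^*\lesssim H2^{\eta s}.$$

*Proof.* Fix a Schwartz function $\kappa$ with $\widehat\kappa=1$ on $[-1,1]$. Then $T(\xi)=\int T(u/H)\kappa(u-H\xi)\,du$, so

$$T_i^*\lesssim\int|T((i+u)/H)|\,(1+|u|)^{-2}\,du.$$

Bound the first $r-s$ factors in (3.5) by $2$. Sum over $i\in I$ and apply Lemma 3.1 to the remaining factors. □

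# Chapter 4. Coherence between Hadamard and Daubechies bases

## 4.1 Uniform coherence estimate

We need one elementary inequality. If $g$ is Lipschitz on $\mathbb R$ and supported in an interval of length $\delta\leq2$, then

$$\sum_{m\in\mathbb Z}|\widehat g(m+\tau)|\lesssim\delta\|g'\|_\infty\qquad(\tau\in\mathbb R).\tag{4.1}$$

Indeed, Parseval's identity gives $\sum_m(1+\delta^2(m+\tau)^2)|\widehat g(m+\tau)|^2\lesssim\delta^3\|g'\|_\infty^2$, and Cauchy–Schwarz gives (4.1).

**Lemma 4.1.** *Let $\nu\geq10$ and $F\in\{\phi,\psi,\phi',\psi'\}$. For every Walsh sequence $\epsilon$, integer $k$ and real $v\in L^2$ supported in $[0,1]$,*

$$\Big|\sum_{l\in\mathbb Z}\epsilon(l)\int F(x+l-k)v(x)\,dx\Big|\lesssim\nu^{\eta/2}\|v\|_2 .$$

*Proof.* Assume $\|v\|_2=1$. Choose $H=2^r\in[\sqrt\nu,2\sqrt\nu)$, let $T$ be as in (3.5), and put

$$b_m(F)=\sum_{l=0}^{H-1}\epsilon(l)\int F(x+l+Hm-k)v(x)\,dx=\int\widehat F(\xi)\overline{\widehat v(\xi)}\,T(\xi)\,e((Hm-k)\xi)\,d\xi .$$

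The sum to be estimated is at most $\sum_{m\in\mathcal I}|b_m(F)|$. By the support of $F$, we may take $|\mathcal I|\lesssim\nu/H$.

Split $F=F_1+F_2$, where $\widehat F_1$ is $\widehat F$ times a fixed smooth cutoff equal to $1$ on $[-2^{11},2^{11}]$. Lemma 2.2 gives $\|F_2\|_2\lesssim2^{-\nu/6}$. By Cauchy–Schwarz,

$$\sum_{m\in\mathcal I}|b_m(F_2)|\leq\sqrt{H|\mathcal I|}\,\|F_2\|_2\lesssim1.$$

By Lemma 2.3, $\widehat F_1\overline{\widehat v}=a\,e(\Theta)$. Here $\Theta$ is $\Theta_\phi$ or $\Theta_\psi$, the function $a$ is supported in a fixed interval, $|a|\lesssim1$ and $|a'|\lesssim H$. The same lemma gives

$$|\Theta'(\xi)-\Theta'(i/H)|\lesssim H\ell_i\quad\text{for }|H\xi-i|\leq1,\qquad \ell_i:=\log\frac{4H}{1+Hd(i/H)}\geq1.$$

Let $\beta(u)=\max(0,1-|u|)$, whose integer translates sum to $1$. Define

$$g_i(\xi)=\beta(H\xi-i)\,a(\xi)\,T(\xi)\,e\big(\Theta(\xi)-\Theta'(i/H)\xi\big).$$

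Then $\|g_i'\|_\infty\lesssim H\ell_iT_i^*$, and

$$b_m(F_1)=\sum_{|i|\lesssim H}\int g_i(\xi)\,e\big((Hm-k+\Theta'(i/H))\xi\big)\,d\xi .$$

Applying (4.1) to $g_i(\cdot/H)$ gives

$$\sum_m|b_m(F_1)|\lesssim\frac1H\sum_{|i|\lesssim H}\ell_iT_i^*.$$

For $0\leq s\leq r$, consider the indices with $2^{s-1}<1+Hd(i/H)\leq2^s$. They lie within $2^s$ of a bounded number of multiples of $H/2$, and they satisfy $\ell_i\lesssim1+r-s$. By Lemma 3.2, the last expression is at most a constant times

$$\sum_{s=0}^r(1+r-s)2^{\eta s}\lesssim H^\eta\lesssim\nu^{\eta/2}.\qquad\square$$

The boundary functions require a separate argument.

**Lemma 4.2.** *Let $\nu\geq10$, $j\geq j_0$, $W=w_n(2^{-j}\cdot)$ and $q=q(n,j)$. Every unit vector $f$ in a left boundary space satisfies*

$$\Big|\int fW\Big|^2\lesssim\min\{\nu2^{-q},\ \nu^44^{-q}\}.\tag{4.2}$$

*The space also has an orthonormal basis whose elements satisfy $|\int fW|^2\lesssim2^{-q}\log\nu$ for all $n$ and all $j\geq j_0$.*

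*Proof.* For $q=0$, (4.2) is Cauchy–Schwarz. Let $q\geq1$ and $X_i=2\nu2^{-i}$.

For each $i\geq1$ we can write $f=\sum_ka_k\phi_{i,k}$ on $(0,\infty)$. The terms with $k<0$ vanish on $[X_i,\infty)$. For $k\geq0$, orthonormality gives $a_k=\int_0^\infty f\phi_{i,k}$, so $\sum_{k\geq0}a_k^2\leq1$. Lemma 2.2 gives $\sum_l(\xi+l)^2|\widehat\phi(\xi+l)|^2\lesssim1$. By Plancherel's theorem,

$$\|f'\|_{L^2(X_i,\infty)}\lesssim2^i.\tag{4.3}$$

Use Cauchy–Schwarz on $[0,X_q]$, and (3.2) on each $[X_i,X_{i-1}]$ with $1\leq i\leq q$. This gives

$$\Big|\int fW\Big|\lesssim\sqrt{X_q}+2^{-q}\sum_{i=1}^q2^i\sqrt{X_i}\lesssim\sqrt{\nu2^{-q}}.$$

On $[0,1/2]$ the function $f$ is a polynomial of degree less than $\nu$. Its Legendre expansion shows that $|f|\lesssim\nu$ there, so its variation there is $O(\nu^2)$. Taking $4\nu\leq2^i<8\nu$ in (4.3) bounds the variation on $[1/2,2\nu]$ by $O(\nu^{3/2})$. Now (3.2) gives the second bound in (4.2).

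For the last claim, the case $2^q>\nu^4$ follows from (4.2) for every basis. Suppose $2^q\leq\nu^4$, and let $L$ be the least power of two with $L\geq2\nu$. On $[0,L)$ we have $W(x)=w_m(x/L)$ with $m=\lfloor nL/2^j\rfloor<8\nu^5$, and $m$ determines $q$. So at most $8\nu^5$ functions need to be considered, over all $n$ and $j$.

By (4.2), the projection $\omega$ of such a function onto the boundary space has $\|\omega\|_2^2\lesssim\nu2^{-q}$. Choose a uniformly random orthonormal basis of this $\nu$-dimensional space. Each element $f$ obeys the spherical cap bound

$$\mathbb P\big(|\langle f,\omega\rangle|>t\|\omega\|_2/\sqrt\nu\big)\leq2\exp(-t^2/2).$$

With $t=4\sqrt{\log\nu}$, the total failure probability is at most $16\nu^{-2}<1$. □

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for every Daubechies wavelet of order $\nu\geq2$, all $p\geq0$ and all $j\geq j_0$.*

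*(a) For the periodic basis,*

$$\mu_{p,j}\leq C\nu^\eta2^{-p-|p-j|}\qquad\text{and}\qquad K(\mathbf U)\leq C\nu^\eta .$$

*(b) For the boundary basis, with any orthonormal bases of the boundary spaces,*

$$\mu_{p,j}\leq C\nu^42^{-p-|p-j|}\qquad\text{and}\qquad K(\mathbf U)\leq C\nu .$$

*(c) The orthonormal bases of the boundary spaces can be chosen, independently of the level, so that $K(\mathbf U)\leq C\nu^\eta$.*

*Proof.* Let $\rho$ be a periodic or interior basis function of level $j$. Then

$$\langle\rho,w_n\rangle=2^{-j/2}\int_{\mathbb R}f(x-k)W(x)\,dx,\qquad f\in\{\phi,\psi\}.$$

Suppose $\nu\geq10$, and expand $W$ by (3.1). If $q=0$, apply Lemma 4.1 with $F=f$ and $v=w_{\lfloor n/2^j\rfloor}1_{[0,1)}$. If $q\geq1$, first integrate by parts on each integer cell. Then apply the lemma to $F=f'$ and the primitive of this $v$, whose norm is at most $2^{-q}$. In both cases

$$|\langle\rho,w_n\rangle|^2\lesssim\nu^\eta2^{-j}4^{-q}.\tag{4.4}$$

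For a left boundary function, $|\langle\rho,w_n\rangle|^2$ is $2^{-j}$ times the quantity estimated in Lemma 4.2. The right boundary follows by reflection.

There are finitely many wavelets with $2\leq\nu<10$. For these, Lemma 2.1 and (3.2) give (4.4) for all basis functions. The bound is uniform over unit vectors of the boundary spaces, since these are finite-dimensional.

If $2^p\leq n<2^{p+1}$, then $2^{-j}4^{-q}=2^{-p-|p-j|}$. This proves the bounds on $\mu_{p,j}$.

Finally, the row and column indices of the entry $\langle\rho,w_n\rangle$ are both at most $2^{j+q+1}$. A bound $|\langle\rho,w_n\rangle|^2\leq A2^{-j-q}$ for all entries therefore implies $K(\mathbf U)\leq2A$. The three bounds on $K(\mathbf U)$ follow from (4.4), Lemma 4.2 and $\log\nu\lesssim\nu^\eta$. □

## 4.2 Accuracy of the estimate

The lower bounds in this section use only interior wavelets. They hold for the periodic basis and for every choice of boundary basis. Let $h=1_{[0,1/2)}-1_{[1/2,1)}$ be the Haar function.

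### Dependence on the levels

**Theorem 4.4.** *For each $\nu\geq2$ there is $c_\nu>0$ such that every Daubechies wavelet of order $\nu$ satisfies*

$$\mu_{p,j}\geq c_\nu2^{-p-|p-j|}\qquad(p\geq0,\ 2^j\geq16\nu).$$

*Proof.* There are finitely many wavelets of order $\nu$, so we may fix one. In this proof $q=p-j$ may have either sign. We use (3.3) after dilating by $2^j$.

*Large positive $q$.* Choose a dyadic interval $J\subset[0,2\nu-1]$ of length at most $1$ with $\int_J\psi'\neq0$. The primitive of $r_q=\sum_ih(2^q\cdot-i)$ is a triangular wave with period $2^{-q}$ and mean $2^{-q-2}$. Since $\psi'\in L^1$, integration by parts and periodic averaging give

$$2^{q+2}\int_J\psi\,r_q\longrightarrow-\int_J\psi'.$$

Applying (3.3) to $\psi_{j,1}$ and $w_{2^p}$ gives $\mu_{p,j}\geq c_\nu2^{-j}4^{-q}$ for large $q$.

*The case $2^{-q}\geq4\nu$.* The integrals of $\psi$ over the integer cells are not all zero. Otherwise $1_{[0,1)}$ would be orthogonal to all wavelets of levels $\geq0$ on $\mathbb R$. It would then lie in the closed span of the integer translates of $\phi$, which consists of continuous functions.

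Hence $\int_0^l\psi\neq0$ for some integer $1\leq l\leq2\nu-2$. For $k=2^{-q-1}-l$ the wavelet $\psi_{j,k}$ is interior, and

$$\int\psi(x-k)h(2^qx)\,dx=2\int_0^l\psi .$$

Thus $\mu_{p,j}\geq c_\nu2^{-j}$.

*The remaining finitely many $q$.* It suffices to find integers $k,i$ with $\int\psi(x-k)h(2^qx-i)\,dx\neq0$. A common translation by a multiple of $\max(1,2^{-q})$ then places both supports in $[1,10\nu+1]$, and (3.3) applies.

For $q\geq1$, write $\psi=\sum_ia_i\phi(2^q\cdot-i)$. The inner products of $\psi$ with $h(2^q\cdot-i)$ are $2^{-q}$ times the convolution of $(a_i)$ with $(\langle\phi,h(\cdot-i)\rangle)_i$. The latter sequence is nonzero by the first case. A convolution of nonzero finite sequences is nonzero.

For $q\leq-1$ the same argument applies to the cell integrals of $\psi$ and a finite sequence of signs.

For $q=0$, write $\psi=\sum_ig_i\phi(2\cdot-i)$, and put

$$g(z)=\sum_{i=0}^{2\nu-1}g_iz^i,\qquad c(z)=\sum_{i=0}^{2\nu-2}z^i\int_i^{i+1}\phi .$$

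The integrals of $\psi$ over the half cells are the coefficients of $gc/2$. If all $\langle\psi,h(\cdot-i)\rangle$ vanished, the polynomial $(1-z)g(z)c(z)$ would be even, and hence divisible by $g(-z)$. However,

$$g(z)g(1/z)+g(-z)g(-1/z)=4,\qquad g(0)\neq0,\qquad g(1)=0.$$

So $g(-z)$ is coprime to $(1-z)g(z)$ and would divide $c$. This is impossible, since $\deg g=2\nu-1>\deg c$ and $c(1)=1$. □

### Dependence on the order

From now on $\Theta=\Theta_\psi$ and $I_0=[11/16,13/16]$. For $\xi\in I_0$, all arguments of $\theta''$ in the formula (2.3) for $\Theta''$ lie in $(0,13/64]\subset(0,1/4)$.

The next lemma shows that a nearly quadratic phase with dyadic curvature forces a large coherence.

**Lemma 4.5.** *For every $C_0\geq1$ there are $c_0,N_0>0$ with the following property. Let $B,\lambda\geq N_0$ be powers of two, and put $H=B\lambda$. Suppose that $H^2\leq C_0\nu$ and*

$$|\Theta''(\xi)+H^2|\leq C_0B^2\qquad\text{for }|\xi-\tfrac34|\leq2/B.\tag{4.5}$$

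*Then $2^j\mu_{j,j}\geq c_0\lambda^{2\eta}$ whenever $2^j\geq16\nu$.*

*Proof.* Implied constants in this proof may depend on $C_0$. Take $N_0\geq\max(32,C_0)$. Then the interval in (4.5) lies in $I_0$, and $L:=H\lambda=H^2/B\leq\nu$. Put

$$\alpha_l=\int\psi(x+l)h(x)\,dx,\qquad S=\max_{k,\epsilon}\Big|\sum_{l=0}^{L-1}\epsilon(l)\alpha_{l-k}\Big|,$$

where $k$ runs over $\mathbb Z$ and $\epsilon$ over Walsh sequences.

The inner sum is the inner product of $\psi(\cdot-k)$ with $\sum_{l<L}\epsilon(l)h(\cdot-l)$. If it is nonzero, a common translation by a multiple of $L$ places both supports in $[1,4\nu+1]$. After rescaling, the second function is $\pm1_Jw_n$ with $J$ dyadic and $2^j\leq n<2^{j+1}$. By (3.3),

$$2^j\mu_{j,j}\geq S^2 .$$

*Step 1: reduction to an exact quadratic phase.* We have

$$\Sigma(\xi):=\sum_l\alpha_le(-l\xi)=\sum_k\widehat\psi(\xi+k)\overline{\widehat h(\xi+k)}.$$

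By (2.2), $R_\psi=1-O(\exp(-c\nu))$ on $I_0$, for an absolute $c>0$. Also $\sum_k|\widehat\psi(\xi+k)|^2=\sum_k|\widehat h(\xi+k)|^2=1$. After decreasing $c$, Cauchy–Schwarz gives

$$\Sigma=e(\Theta)\overline{\widehat h}+O(\exp(-c\nu))\quad\text{on }I_0.$$

Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[0,1]$. Since $\widehat h$ has no zero on $I_0$, we may define

$$\Gamma(\xi)=\chi\big(B(\xi-\tfrac34)\big)\,e\big(-\tfrac12H^2(\xi-\tfrac34)^2\big),\qquad A=\Gamma\,e(-\Theta)\big/\overline{\widehat h}.$$

By (4.5), the function $A(\xi)e(\Theta'(3/4)\xi)$ has derivative $O(B)$. Its support has length at most $4/B$, so (4.1) gives $\sum_k|\widehat A(k)|\lesssim1$.

Let $t_l=\int\Gamma(\xi)e(l\xi)\,d\xi$. Since $A\Sigma=\Gamma+O(\exp(-c\nu))$ on $I_0$,

$$t_l=\sum_k\widehat A(-k)\alpha_{l-k}+O(\exp(-c\nu)).$$

As $L\leq\nu$, every function $\omega$ on $\{0,\dots,L-1\}$ satisfies

$$\Big|\sum_{l<L}t_l\omega(l)\Big|\lesssim(S+1)\|\omega\|_{\mathcal A}.\tag{4.6}$$

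*Step 2: separating the digits.* Completing the square gives

$$t_l=\frac1H\,e\Big(\frac{3l}4+\frac{l^2}{2H^2}\Big)G\Big(\frac lL\Big),\qquad G(y)=\lambda\int\chi(u)\,e\big(-\tfrac12\lambda^2(u-y)^2\big)\,du .$$

By the Fresnel integral, $\widehat G(\xi)=e(-1/8)e(\xi^2/(2\lambda^2))\widehat\chi(\xi)$. Thus $G\to e(-1/8)\chi$ in $C^1$ as $\lambda\to\infty$. For large $N_0$, the function $1/G$ and its derivative are uniformly bounded on $[0,1]$.

Write $l=x+Hm$ with $0\leq x<H$ and $0\leq m<\lambda$. Then

$$e\Big(\frac{l^2}{2H^2}\Big)=(-1)^m\,e\Big(\frac{x^2}{2H^2}\Big)\,e\Big(\frac{xm}H\Big).$$

*Step 3: choosing the signs.* Let $\lambda=2^s$. Let $\epsilon_0$ be the Walsh sequence whose polynomial (3.5) is

$$T(\xi)=\prod_{1\leq2^t<B}(1+e(2^t\xi))\prod_{B\leq2^t<H}(1-e(2^t\xi)).$$

For $0<m<\lambda$,

$$T(m/H)=(-\mathrm i)^s(-1)^m e\Big(-\frac m{2H}\Big)\frac{\sin(\pi m/\lambda)}{\sin(\pi m/H)}\prod_{t=0}^{s-1}2\sin\frac{\pi2^tm}\lambda ,$$

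and $T(0)=0$. The quotient of sines is positive. Where the last product is nonzero, its sign is

$$\epsilon_1(m)=\prod_{t=0}^{s-1}(-1)^{\lfloor2^tm/\lambda\rfloor},$$

which is itself a Walsh sequence. We therefore choose

$$\omega(l)=\frac{e(-3l/4)}{G(l/L)}\,e\Big(-\frac{x^2}{2H^2}\Big)\,e\Big(\frac m{2H}\Big)\,\epsilon_0(x)\epsilon_1(m).$$

The factor $e(-3l/4)$ has period $4$, and $\epsilon_0(x)\epsilon_1(m)$ is a Walsh sequence in $l$. The other factors are bounded, uniformly Lipschitz functions of $l/L$, $x/H$ and $m/\lambda$. Hence $\|\omega\|_{\mathcal A}\lesssim1$ by (3.4). With this choice,

$$\Big|\sum_{l<L}t_l\omega(l)\Big|=\frac1H\sum_{m<\lambda}|T(m/H)|.$$

For $m\leq\lambda/2$ the quotient of sines is at least $2B/\pi$. The modulus of the last product is symmetric under $m\mapsto\lambda-m$. The lower bound in Lemma 3.1, at $u=0$, now shows that the right side is at least $\lambda^\eta/(2\pi)$. For large $N_0$, (4.6) gives $S\gtrsim\lambda^\eta$. □

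We next construct spectral factors satisfying (4.5). The limit curve of the zeros used below is known from [11, 14]; we derive what we need of it. The rounding step is the linear-algebra argument familiar from discrepancy theory [5].

**Lemma 4.6.** *For every integer $D\geq1$ there are $c_D,C_D>0$ with the following property. If $\nu$ is sufficiently large and $H^2\leq c_D\nu$, then some Daubechies wavelet of order $\nu$ satisfies*

$$|\Theta''(\xi)+H^2|\leq C_D\big(1+\nu|\xi-\tfrac34|^D\big)\qquad(\xi\in I_0).$$

*Proof.* Let $\zeta_k$ be the root of $\zeta+\zeta^{-1}=2u_k$ in the unit disc. These points lie in the compact set

$$Z=\{\zeta:0<|\zeta|\leq1,\ \tfrac12(\zeta+\zeta^{-1})\in\Omega\},$$

which meets the unit circle only at $\pm\mathrm i$.

Choose signs $\sigma_k$ that agree on conjugate pairs. Let $Q$ have the zero $\zeta_k$ if $\sigma_k=1$, and the zero $1/\overline{\zeta_k}$ if $\sigma_k=-1$. Every such choice gives a real spectral factor. Put

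$$\Pi(\zeta,t)=\operatorname{Re}\frac{e(t)+\zeta}{e(t)-\zeta},\qquad \kappa(\zeta,t)=-\tfrac14\,\partial_t\big[\Pi(\zeta,t)+\Pi(\zeta,-t)\big].$$

Logarithmic differentiation of $m_0$, together with $\Pi(1/\overline\zeta,t)=-\Pi(\zeta,t)$, gives $\theta''(t)=\sum_k\sigma_k\kappa(\zeta_k,t)$. By (2.3),

$$\Theta''(\xi)=\sum_k\sigma_k\mathcal K(\zeta_k,\xi),\qquad \mathcal K(\zeta,\xi)=\tfrac14\kappa\Big(\zeta,\frac{1-\xi}2\Big)+\sum_{i\geq2}4^{-i}\kappa(\zeta,2^{-i}\xi).\tag{4.7}$$

Each $\xi$-derivative of $\mathcal K$ is continuous, and hence bounded, on $Z\times I_0$. Define

$$v(\zeta)=\big(\partial_\xi^d\mathcal K(\zeta,3/4)\big)_{0\leq d<D}\in\mathbb R^D .$$

We claim that there is $c_D>0$ such that, for all large $\nu$,

$$\sum_k|a\cdot v(\zeta_k)|\geq c_D\nu\qquad\text{for every unit vector }a.\tag{4.8}$$

Suppose not. Along a subsequence, the empirical measures of the $\zeta_k$ converge to a probability measure $\tau$ on $Z$, and $a\cdot v=0$ on $\operatorname{supp}\tau$ for some unit vector $a$.

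*The support of $\tau$ lies on a circle.* The leading coefficient of $P$ is at least $4^{\nu-1}/(2\nu)$, while $P(0)=1$ and $P(1)\leq4^{\nu-1}$. Hence

$$\prod_k|1-u_k^2|=\prod_k|4y_k(1-y_k)|\leq(2\nu)^2 .$$

Since $\log|1-u^2|$ is continuous and nonnegative on $\Omega$, it vanishes on the support of the limit measure. There we have $|\zeta^2-1|=2|\zeta|$, $|\zeta|\leq1$ and $\operatorname{Re}\zeta\geq0$. These conditions give $|\zeta+1|=\sqrt2$.

*The support is infinite.* By (2.2), $(1-y)^\nu P(y)\to1$ uniformly on $|y|\leq1/8$. Let $\widetilde\tau$ be the image of $\tau$ in the $y$-plane. Taking logarithmic derivatives gives

$$\int\frac{d\widetilde\tau(t)}{y-t}=\frac1{1-y}\qquad(|y|<1/8).$$

If the support were finite, the left side would be a rational function with all its poles in $|y|\leq1/2$. That is impossible.

*Contradiction.* The function $a\cdot v$ is harmonic outside the arc $\{e(t):|t|\leq3/16\}$. This arc is disjoint from the closed disc $|\zeta+1|\leq\sqrt2$. The function has infinitely many zeros on the boundary circle of the disc, so by real analyticity it vanishes on that circle. By the maximum principle it vanishes in the disc, and hence everywhere outside the arc.

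Let $d$ be the largest index with $a_d\neq0$. Near $\zeta=e(1/8)$, the function $a\cdot v$ is the real part of a meromorphic function with a pole of order $d+2$. This pole comes from the first term of $\mathcal K$. The other terms are singular only at $e(\pm3/16),e(\pm3/32),\dots$ and cannot cancel it. The real part of a nonconstant meromorphic function cannot vanish on an open set. This proves (4.8).

The convex set $\{\sum_ks_kv(\zeta_k):|s_k|\leq1\}$ has support function $\sum_k|a\cdot v(\zeta_k)|$. By (4.8) it contains the point $(-H^2,0,\dots,0)$. Since $v(\overline\zeta)=v(\zeta)$, we may represent this point with one variable for each conjugate pair and one for each real zero.

These representations form a polytope, defined by $D$ linear equations in a cube. At an extreme point, at most $D$ variables differ from $\pm1$. Rounding them gives admissible signs with

$$\sum_k\sigma_kv(\zeta_k)=(-H^2,0,\dots,0)+O_D(1).$$

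The $D$th derivative of $\Theta''$ is $O_D(\nu)$ on $I_0$ by (4.7). Taylor's formula completes the proof. □

For $j>j_0$, both $\mu(\mathbf P_{2^j}^\perp\mathbf U)$ and $\mu(\mathbf U\mathbf P_{2^j}^\perp)$ are at least $\mu_{j,j}$. The following theorem therefore applies to the row estimate and to the column estimate separately.

**Theorem 4.7.**

*(a) Let $\varepsilon>0$. For every sufficiently large $\nu$ there is a Daubechies wavelet of order $\nu$ with*

$$2^j\mu_{j,j}\geq\nu^{\eta-\varepsilon}\qquad(2^j\geq16\nu).$$

*In particular $K(\mathbf U)\geq\nu^{\eta-\varepsilon}$, and the exponent $\eta$ in Theorem 4.3(a) and (c) cannot be lowered.*

*(b) There is an absolute $c>0$ such that, for infinitely many $\nu$, the minimum-phase wavelet satisfies*

$$2^j\mu_{j,j}\geq c\nu^{\eta/3}\qquad(2^j\geq16\nu).$$

*Proof.* (a) Fix $D\geq3$ with $2\eta/D<\varepsilon$. Choose powers of two $H$ and $B$ with

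$$c_D\nu/4<H^2\leq c_D\nu,\qquad \nu^{1/D}\leq B<2\nu^{1/D}.$$

For large $\nu$, the wavelet of Lemma 4.6 satisfies (4.5) with $C_0$ depending only on $D$. Lemma 4.5, with $\lambda=H/B$, gives $2^j\mu_{j,j}\geq c_D'\nu^{\eta(1-2/D)}$. This exceeds $\nu^{\eta-\varepsilon}$ for large $\nu$.

(b) The leading term of the minimum phase was found by Kateb and Lemarié-Rieusset [11]. We derive the differentiated form that we need.

As a polynomial in $e(-\xi)$, the filter has no zeros in the open unit disc. Its phase is therefore given by the conjugate function formula

$$\theta(\xi)=-\frac1{4\pi}\,\mathrm{p.v.}\!\int_0^1\cot\big(\pi(\xi-t)\big)\log M(t)\,dt\qquad(|\xi|<1/2).$$

On $[1/4,3/4]$, (2.2) and the leading coefficient of $P$ give

$$(8\nu)^{-1}\sin^{2\nu}(2\pi t)\leq M(t)\leq\sin^{2\nu}(2\pi t).$$

On the rest of the period, $1/2\leq M\leq1$. Thus the periodic function

$$\log M(t)-2\nu\,1_{[1/4,3/4]}(t)\log|\sin2\pi t|$$

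is $O(\log\nu)$ uniformly. By the formula for $M'$, it is also bounded in $C^3([-7/32,7/32])$ independently of $\nu$. Its contribution to $\theta''$ on $[0,3/16]$ is therefore $O(\log\nu)$. On that interval we obtain

$$\theta''=-\nu\Lambda'+O(\log\nu),\qquad \Lambda(\xi)=\frac12\int_{-1/4}^{1/4}\sec^2\big(\pi(\xi-s)\big)\log\frac1{|\sin2\pi s|}\,ds .$$

The function $\Lambda$ is even and strictly convex on $(-1/4,1/4)$, so $\Lambda'>0$ on $(0,1/4)$. By (2.3),

$$\Theta''(3/4)=-b\nu+O(\log\nu),\qquad b=\tfrac14\Lambda'(1/8)+\sum_{i\geq2}4^{-i}\Lambda'(3\cdot2^{-i-2})>0 .$$

For each large power of two $H$, let $\nu$ be an integer nearest to $H^2/b$. Since $|\Theta'''|\lesssim\nu$ on $I_0$ by (4.7),

$$|\Theta''(\xi)+H^2|\lesssim\log\nu+\nu|\xi-\tfrac34|\qquad(\xi\in I_0).$$

Hence (4.5) holds with an absolute $C_0$ when $B$ is the power of two in $[\nu^{1/3},2\nu^{1/3})$. Then $\lambda=H/B\gtrsim\nu^{1/6}$, and Lemma 4.5 gives the claim. □

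## 4.3 Summary

For each fixed Daubechies wavelet with $\nu\geq2$, the local coherence has exact order $2^{-p-|p-j|}$ once $2^j\geq16\nu$. The estimate of [1] thus extends to $\nu=2$, and no higher order improves its decay.

The order does affect the constant. For the periodic basis and the suitably orthonormalized boundary basis, the best constant in Antun's theorem that is valid for all Daubechies wavelets of order $\nu$ lies between $\nu^{\eta-o(1)}$ and $C\nu^\eta$.

Two matters are not settled here. For the minimum-phase wavelets alone, the upper growth exponent of the constant is only located between $\eta/3$ and $\eta$. For the boundary basis, we do not claim that the powers $\nu$ and $\nu^4$ in Theorem 4.3(b) are optimal.

# Bibliography

Statement numbers for papers with an arXiv identifier refer to the arXiv version.

[1] B. Adcock, V. Antun and A. C. Hansen. "Uniform recovery in infinite-dimensional compressed sensing and applications to structured binary sampling". In: *Appl. Comput. Harmon. Anal.* 55 (2021). arXiv:1905.00126.

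[2] B. Adcock, A. C. Hansen, C. Poon and B. Roman. "Breaking the coherence barrier: A new theory for compressed sensing". In: *Forum Math. Sigma* 5 (2017).

[3] C. Aistleitner, R. Hofer and G. Larcher. "On parametric Thue–Morse sequences and lacunary trigonometric products". arXiv:1502.06738.

[4] V. Antun. *Coherence Estimates Between Hadamard Matrices and Daubechies Wavelets*. Master's thesis, University of Oslo, 2016.

[5] J. Beck and T. Fiala. "'Integer-making' theorems". In: *Discrete Appl. Math.* 3 (1981), pp. 1–8.

[6] J. Bourgain. "Möbius–Walsh correlation bounds and an estimate of Mauduit and Rivat". In: *J. Anal. Math.* 119 (2013). arXiv:1109.2784.

[7] A. Cohen, I. Daubechies and P. Vial. "Wavelets on the interval and fast wavelet transforms". In: *Appl. Comput. Harmon. Anal.* 1 (1993), pp. 54–81.

[8] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.

[9] N. J. Fine. "On the Walsh functions". In: *Trans. Amer. Math. Soc.* 65 (1949), pp. 372–414.

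[10] É. Fouvry and C. Mauduit. "Sommes des chiffres et nombres presque premiers". In: *Math. Ann.* 305 (1996), pp. 571–599.

[11] D. Kateb and P. G. Lemarié-Rieusset. "The phase of the Daubechies filters". In: *Rev. Mat. Iberoam.* 13 (1997), pp. 245–305.

[12] K.-S. Lau and M.-F. Ma. "The regularity of $L^p$-scaling functions". In: *Asian J. Math.* 1 (1997), pp. 272–292.

[13] A. Moshtaghpour, J. M. Bioucas-Dias and L. Jacques. "Close encounters of the binary kind: Signal reconstruction guarantees for compressive Hadamard sampling with Haar wavelet basis". In: *IEEE Trans. Inform. Theory* 66 (2020), pp. 7253–7273.

[14] J. Shen and G. Strang. "The zeros of the Daubechies polynomials". In: *Proc. Amer. Math. Soc.* 124 (1996), pp. 3819–3833.

[15] L. Thesing and A. C. Hansen. "Non-uniform recovery guarantees for binary measurements and infinite-dimensional compressed sensing". In: *J. Fourier Anal. Appl.* 27 (2021). arXiv:1909.01143.
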